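\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Price of Continuous Power Control\\ in Massive MIMO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a massive MIMO downlink with Poisson user arrivals at finitely many locations and exponential file sizes. We consider the policies whose rates are a continuous function of the proportions of users at the locations. The convex power control of Assaad, Hajri, Bonald and Ephremides is one of them. Fix a positive traffic direction in which time sharing reaches load $1$ and fixed powers reach only $\rho_0<1$. We prove that, at any load $\rho\in(\rho_0,1)$, no such policy gives the number of users a finite exponential moment, and that a $K$-Lipschitz policy has tail index $O(K/(\rho-\rho_0))$. Under a separation condition, which holds if the supporting weighted sum rate has finitely many maximizers, stability requires $K=\Omega(1/(1-\rho))$ and no continuous policy is throughput optimal. With three or more locations, a policy designed for the given arrival rates attains both orders. With two locations, no continuous policy is stable above $\rho_0$. The constants depend on the network and on the traffic direction.
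\end{abstract}

\section{Introduction}

Massive MIMO lets a base station (BS) serve many terminals on one time-frequency resource \cite{marzetta}. Because pilots are reused, the terminals interfere even when the arrays are large. The set $\cR$ of rate vectors obtainable with fixed powers therefore need not be convex; see \cite{chen,cavalcante} for conditions under which it is. When users come and go, the benchmark is the convex hull $\conv\cR$, whose interior is stabilized by the MaxWeight policy \cite{te,neely}. MaxWeight, however, solves a non-convex problem in every state.

Assaad, Hajri, Bonald and Ephremides \cite{source} proposed a convex substitute: maximize $\sum_k X_k\log \mathrm{SINR}_k$, where $X_k$ is the number of users at location $k$. They state that this policy is stable whenever some policy is. Their proof covers the interior of $\cR$. One may hope to cover the rest of $\conv\cR$ with a finer analysis or a better convex program. We show that there is an obstacle which has nothing to do with the choice of utility: the rates depend continuously on the proportions of users.

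We determine the cost of this property. Fix a positive traffic direction, and scale the load $\rho$ so that $\conv\cR$ ends at $1$. Suppose that $\cR$ ends at $\rho_0<1$, and let $\rho\in(\rho_0,1)$. Up to constants depending on the network and the direction, we prove the following.
\begin{itemize}
\item A stable continuous policy has no exponential moment. If it is $K$-Lipschitz, its tail index is $O(K/(\rho-\rho_0))$ (Theorem~\ref{th:tail}).
\item If the direction is separated (Definition~\ref{def:sep}), stability requires $K=\Omega(1/(1-\rho))$, and each continuous policy is unstable near load $1$ (Theorem~\ref{th:load}).
\item With at least three locations, both orders are attained by a policy that depends on the arrival rates (Theorem~\ref{th:constr}). The two bounds above also apply to such policies.
\end{itemize}
Thus the optimality claim of \cite{source} fails if all policies compete, and Section~\ref{sec:ex} gives an example. A corrected claim does hold. The policy of \cite{source} has exponential tails inside $\cR$, and no continuous policy has them at a positive arrival vector outside $\cR$.

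The closest earlier work is on utility-based allocation over non-convex regions. Bonald and Prouti\`ere \cite{bp} showed that stability then depends on the utility. Liu et al.\ \cite{liu} gave necessary and sufficient conditions for $\alpha$-fair policies, which coincide when the set of allocated rates has continuous contours. Jonckheere and Shneer \cite{js} gave ODE criteria for birth-and-death processes with scale-invariant rates, and Gamarnik and Meyn \cite{gm} found a particular network and policy with subexponential tails despite exponential inputs. To our knowledge, neither bounds for all continuous policies nor the two sharp orders were known.

Our use of a fixed point theorem is in the spirit of Brockett's obstruction to continuous feedback \cite{brockett}. Our policy is stable although its fluid model has an escaping ray. Stability with an unstable fluid model appears in \cite{bramson}. Stabilization by noise around an escaping ray, with polynomial tails, was studied for specific planar diffusions in \cite{akm,hm}.

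Section~\ref{sec:model} gives the model, Section~\ref{sec:lower} the lower bounds and Section~\ref{sec:upper} the matching policy. Section~\ref{sec:ex} treats an example and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

\subsection{Physical layer model and rate regions}

We use the model of \cite{source}, with the locations numbered $k=1,\dots,n$. Location $k$ is served by BS $l_k$ with power $p_k\ge0$, subject to $\sum_{k:l_k=l}p_k\le P_l$ for each $l$. Under conjugate beamforming its SINR and rate are
\begin{equation}\label{sinr}
\gamma_k(p)=\frac{G_{k,l_k}\,p_k}{1+\sum_{i}\beta_{ki}p_i},\qquad R_k(p)=\log(1+\gamma_k(p)).
\end{equation}
Here $\beta_{ki}$ is the path gain $g_{k,l_i}$, plus a contamination term $G_{k,l_i}$ if $i\ne k$ shares the pilot of $k$. Our theorems use only that all $G_{k,l_k}$, $\beta_{ki}$ and $P_l$ are positive. Let $\cR$ be the compact set of feasible vectors $R(p)$.

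Vector inequalities are componentwise. We write $|\cdot|$ for the $\ell_1$ norm, $\|\cdot\|$ for the Euclidean norm and $e_k$ for the unit vectors. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:geom}
(a) If $0\le r'\le r\in\cR$, then $r'\in\cR$.

(b) There is $b_0>0$ such that $(1-t)r+tb\in\cR$ for all $r\in\cR$, $b\in[0,b_0]^n$ and $t\in[0,1]$.

(c) If $\lambda^*>0$ is a boundary point of $\conv\cR$, then every linear form supporting $\conv\cR$ at $\lambda^*$ has positive coefficients.
\end{lemma}

From now on we fix a boundary point $\lambda^*>0$ of $\conv\cR$ with $\lambda^*\notin\cR$, and a supporting form $\ell$ with $\ell(\lambda^*)=\max_{\cR}\ell=1$. Define
\[
\rho_0=\max\{\rho:\rho\lambda^*\in\cR\},\qquad \cC=\{r\in\cR:\ell(r)=1\}.
\]
Then $0<\rho_0<1$ and $\lambda^*\in\conv\cC$. Every interior point of $\conv\cR$ outside $\cR$ equals $\rho\lambda^*$ for such a $\lambda^*$ and some $\rho\in(\rho_0,1)$.

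The letters $c,C$, with or without indices, denote positive constants that depend only on the network, $\lambda^*$ and $\ell$. They do not depend on $\rho$ or on the policy.

\subsection{Flow model and continuous policies}

Users arrive at location $k$ as a Poisson process of rate $\lambda_k>0$, with exponential file sizes of mean one.

\begin{definition}
A continuous policy is a continuous map $\phi:\R^n_+\setminus\{0\}\to\cR$ such that $\phi(tx)=\phi(x)$ for $t>0$, and $\phi_k(x)=0$ when $x_k=0$. It is $K$-Lipschitz, where $K\ge1$, if its restriction to the simplex $\{|x|=1\}$ is. We set $\phi(0)=0$.
\end{definition}

The vector $X(t)$ of user counts is a Markov chain with generator
\begin{align*}
\cL f(x)=\sum_k\big[&\lambda_k(f(x+e_k)-f(x))\\
&+\phi_k(x)(f(x-e_k)-f(x))\big].
\end{align*}
Following \cite{source}, we call the network \emph{stable} if $\limsup_T T^{-1}\int_0^T\E|X(t)|\,dt<\infty$ from every initial state. The chain then has a stationary law $\pi$ with finite mean. The support of a stationary law is closed under arrivals, so any two supports meet and $\pi$ is unique. The \emph{tail index} is $\sup\{\kappa:\E_\pi|X|^\kappa<\infty\}$.

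We use two standard facts. First, $\E_\pi\cL f=0$ if $f$ grows at most linearly. Second, if $V,f\ge0$ and $\cL V\le-f$ outside a finite set, then the time averages of $\E f(X(t))$ are bounded and $\E_\pi f<\infty$ (the Foster criterion, see \cite{mt}).

\begin{proposition}\label{prop:source}
The policy of \cite{source}, which maximizes $\sum_{k:x_k>0}x_k\log\gamma_k(p)$, is a continuous policy. In the interior of $\cR$ it is stable, with $\E_\pi e^{\alpha|X|}<\infty$ for some $\alpha>0$. MaxWeight is stable with an exponential moment in the interior of $\conv\cR$.
\end{proposition}

The proof, which uses the drift inequalities of \cite{source,te}, is in the appendix.

\section{Limits of Continuous Power Control}\label{sec:lower}

In this section and the next, $\lambda=\rho\lambda^*$ with $\rho\in(\rho_0,1)$. In particular $c\le\lambda_k\le C$.

\subsection{Tail of the number of users}

Under any continuous policy, there is a ray along which the drift points straight outward.

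\begin{lemma}\label{lem:ray}
For every continuous policy there are $\theta^*>0$ with $|\theta^*|=1$ and $q^*\ge c(\rho-\rho_0)$ such that $\lambda-\phi(\theta^*)=q^*\theta^*$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:geom}(a), each $r\in\cR$ has a coordinate with $r_k\le\rho_0\lambda_k^*$. Hence $|(\lambda-r)^+|\ge c(\rho-\rho_0)$, and
\[
\theta\mapsto(\lambda-\phi(\theta))^+/|(\lambda-\phi(\theta))^+|
\]
is a continuous self-map of the simplex. Brouwer's theorem gives a fixed point $\theta^*$. If $\theta_k^*=0$, then $\phi_k(\theta^*)=0$ and the $k$th coordinate of the image is positive, a contradiction. So $\theta^*>0$, and the positive part can be dropped.
\end{proof}

The ray may be repelling, so this does not imply instability. It does imply heavy tails.

\begin{theorem}\label{th:tail}
Suppose that the network is stable under a continuous policy $\phi$ at load $\rho\in(\rho_0,1)$. Then $\E_\pi e^{\alpha|X|}=\infty$ for every $\alpha>0$. If $\phi$ is $K$-Lipschitz, then
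\[
\liminf_{N\to\infty}N^{CK/(\rho-\rho_0)}\,\pi(|X|=N)>0,
\]
so the tail index is at most $CK/(\rho-\rho_0)$.
\end{theorem}

\begin{proof}
We build a Hopf-type barrier in a tube around the ray. Let $s=|x|$ and $Z=x-s\theta^*$. For the first claim, let $h$ be a small constant and $H(s)=hs$. For the second, let $h(s)=K/s$ and $H(s)=K\log s$. In both cases $H'=h$ and $|h^{(j)}|\le j!\,h^{j+1}$. Put
\[
\xi=h(s)\|Z\|^2,\qquad \mathcal{T}=\{x:\xi<1,\ s\ge s_0\}.
\]
If the integer $s_0$ is large, then
\begin{equation}\label{tube}
\|\phi(x)-\phi(\theta^*)\|\le\sqrt h\quad\text{on }\mathcal{T}.
\end{equation}
In the first case this holds because $\|Z\|/s\to0$ in the tube. In the second, the left side is at most $K\|Z\|/s=h\|Z\|$.

For parameters $A,B>0$, define
\[
\psi(\xi)=e^{-A\xi}-e^{-A},\qquad U(x)=e^{BH(s)}\psi(\xi).
\]
When $h$ is small, the partial derivatives of $\xi$ of order $j\le3$ are $O(h^{j/2})$ within distance one of $\mathcal{T}$, and
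\[
\partial_k\xi=2h(Z_k-Z\cdot\theta^*)+O(h).
\]
Since $\sum_kZ_k=0$, we have $\sum_k(Z_k-Z\cdot\theta^*)^2\ge\|Z\|^2$. Therefore
\[
\tfrac12\sum_k(\lambda_k+\phi_k)(\partial_k\xi)^2\ge c_0h\xi-O(h^{3/2}).
\]
By \eqref{tube}, the drift is $v=\lambda-\phi(x)=q^*\theta^*+O(\sqrt h)$. Moving along $\theta^*$ does not change $Z$, so
\[
v\cdot\nabla\xi+\tfrac12\sum_k(\lambda_k+\phi_k)\partial_k^2\xi\le C_0h.
\]
A second order Taylor expansion now gives, on $\mathcal{T}$,
\[
\frac{\cL U}{he^{BH}}\ge Bq^*\psi(\xi)+Ae^{-A\xi}(Ac_0\xi-C_0)-O_{A,B}(\sqrt h).
\]
Take $A=2(C_0+1)/c_0$. By Lemma~\ref{lem:ray}, we can take $B=C/(\rho-\rho_0)$ with $Bq^*\psi(1/2)\ge AC_0+1$. The first two terms then add up to at least $1$ if $\xi\le1/2$, and to at least $Ae^{-A}$ if $1/2\le\xi<1$. Hence $\cL U>0$ on $\mathcal{T}$ once $h$ is small enough there. We ensure this by the choice of $h$ in the first case and of $s_0$ in the second.

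Let $U_+=(U-e^{BH(s_0)})^+$ for $s\ge s_0$, and $U_+=0$ elsewhere. If $U_+(x)>0$, then $x\in\mathcal{T}$ and $s>s_0$, so $\cL U_+(x)\ge\cL U(x)>0$. If $U_+(x)=0$, then $\cL U_+(x)\ge0$. Choose a lattice point $x^1$ nearest to a point far out on the ray. Then $\xi(x^1)\le1/2$ and $U_+(x^1)>0$. Also $\pi(x^1)>0$, because $\theta^*>0$ and the support of $\pi$ is closed under arrivals.

For $N>|x^1|$, take $f=U_+\one\{s\le N\}$. We have $\cL f=\cL U_+$ when $s<N$ and $\cL f\ge0$ when $s>N$. When $s=N$ we have $\cL f\ge-|\lambda|e^{BH(N+1)}$. Thus $\E_\pi\cL f=0$ yields
\[
|\lambda|\,e^{BH(N+1)}\,\pi(|X|=N)\ge\pi(x^1)\,\cL U_+(x^1)>0.
\]
This proves the second claim. It also proves the first, since $B$ does not depend on $h$ and $h$ can be arbitrarily small.
\end{proof}

\subsection{Stability analysis near full load}

Near load $1$ the rates must stay close to $\cC$ almost all the time. If they have to visit distinct pieces of $\cC$, a continuous policy loses capacity on the way.

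\begin{definition}\label{def:sep}
The direction $\lambda^*$ is separated if $\cC$ is a union of finitely many disjoint compact sets $\cC_i$ with $\lambda^*\notin\conv\cC_i$ for each $i$.
\end{definition}

Since $\lambda^*\notin\cR$, this holds whenever $\cC$ is finite.

\begin{theorem}\label{th:load}
Let $\lambda^*$ be separated. If a $K$-Lipschitz policy is stable at load $\rho\in(\rho_0,1)$, then $K\ge c/(1-\rho)$. Every continuous policy is unstable at all loads close enough to $1$.
\end{theorem}

\begin{proof}
Let $\epsilon=1-\rho$. Choose linear forms $m_i$ and $\delta>0$ such that the closed $4\delta$-neighborhoods of the $\cC_i$ are disjoint, and $m_i(\lambda^*-r)\ge2$ whenever $\dist(r,\cC_i)\le\delta$. Since $K\ge1$, we may assume that $\epsilon$ is small enough to give $m_i(\lambda-r)\ge1$ for these $r$.

Let $\tilde\phi$ be a scale-invariant map into $\R^n$ that is $K$-Lipschitz on the simplex and satisfies $\|\tilde\phi-\phi\|\le\delta$. For the first claim take $\tilde\phi=\phi$. For the second, such a map exists with a $K$ that does not depend on $\rho$. It suffices to show that stability implies $K\epsilon\ge c$.

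\emph{Inefficient states are rare.} Let $\omega(x)=1-\ell(\phi(x))\ge0$. Then $\cL\ell=\omega-\epsilon$, so $\E_\pi\omega=\epsilon$. Call $x$ bad if $\dist(\phi(x),\cC)>\delta$. By compactness $\omega\ge c$ on bad states, so $\pi(\text{bad})\le C\epsilon$.

\emph{Small states are rare.} For $b\ge\max_k\ell(e_k)$, let $f_1=((2b-\ell)^+)^2$. This is a convex function of $\ell$, quadratic for $\ell\le2b$. Hence $\cL f_1\ge-4b\omega+c\one\{\ell\le b\}$, and so
\begin{equation}\label{small}
\pi(\ell(X)\le b)\le Cb\epsilon.
\end{equation}

\emph{The rates must keep moving.} For neighboring nonzero states, $\|\tilde\phi(x')-\tilde\phi(x)\|\le CK/|x|$. Take $N_0=CK\ge2\max_k\ell(e_k)$ so large that this difference is at most $\delta$ when $\ell(x)\ge N_0/2$. Let $\psi_i:\R^n\to[0,1]$ be Lipschitz, equal to $1$ within $3\delta$ of $\cC_i$ and to $0$ beyond $4\delta$. Define
\begin{gather*}
\chi(x)=\min\{1,(\ell(x)/N_0-1)^+\},\\
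f_2(x)=\chi(x)\sum_i\psi_i(\tilde\phi(x))\,m_i(x).
\end{gather*}
The increments of $\chi$ are $O(1/N_0)$ and vanish when $\ell(x)>3N_0$. Those of $\psi_i(\tilde\phi)$ are $O(K/|x|)$. Since $|m_i(x)|\le C|x|$, we get $|\cL f_2|\le CK$ everywhere.

Now let $\phi(x)$ be within $\delta$ of $\cC_i$. If $\ell(x)<N_0/2$, then $\cL f_2(x)=0$. Otherwise $f_2=\chi m_i$ at $x$ and at its neighbors. Then $\cL f_2(x)\ge-C$, and $\cL f_2(x)=m_i(\lambda-\phi(x))\ge1$ if $\ell(x)>3N_0$. Altogether,
\[
\cL f_2\ge1-CK\one\{\text{bad}\}-C\one\{\ell\le3N_0\}.
\]
Taking expectations and using \eqref{small}, we obtain
\begin{equation}\label{final}
1\le CK\epsilon+CN_0\epsilon .
\end{equation}
As $N_0=CK$, the proof is complete.
\end{proof}

\begin{rem}
The second claim also holds if $\phi$ is applied to an estimate $\hat X(t)$ with $\sup_t\E|\hat X(t)-X(t)|$ bounded uniformly in $\rho$. This covers the distributed algorithm of \cite{source}, whose delay and quantization error are bounded. Take $\tilde\phi$ within $\delta/2$ of $\phi$, and define $\omega$ and bad times by the actual departure rates. Replace $\pi$ by averages over intervals $[0,T_j]$ with $\E|X(T_j)|=o(T_j)$, which exist by stability. Consider the event that $\ell(X)\ge N_0/2$ and the actual rates differ from $\phi(X)$ by more than $\delta/2$. By uniform continuity and Markov's inequality, its probability is $O(1/N_0)$. This adds $O(K/N_0)$ to the right side of \eqref{final}, which is less than $1/2$ for a large fixed $N_0$.
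\end{rem}

With two locations, continuity gains nothing over fixed powers. This is close to the two-class results of \cite{bp,js}, and we include it to complete the picture.

\begin{proposition}\label{prop:two}
If $n=2$, the chain is transient under every continuous policy at every load $\rho\in(\rho_0,1)$.
\end{proposition}
\begin{proof}
Let $t=x_1/|x|$, $v=\lambda-\phi(x)$, $q=v_1+v_2$ and $w=v_1-tq$. Both $q$ and $w$ are continuous functions of $t\in[0,1]$. Where $w=0$ we have $v=q\,(t,1-t)$, and then $q>0$ because $\lambda\notin\cR$. So $q+Aw^2>0$ on $[0,1]$ for large $A$, and $q+F'w>0$ for some polynomial $F$.

The function $W=|x|e^{F(t)}$ has bounded increments, and $\cL W=e^F(q+F'w)+O(1/|x|)$. For small $\alpha>0$, it follows that $\cL e^{-\alpha W}\le0$ outside a finite set. Since $e^{-\alpha W}\to0$ at infinity, the chain started far enough away avoids any given finite set with positive probability. Every state leads to such starting points.
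\end{proof}

\section{A Lipschitz Policy Attaining the Bounds}\label{sec:upper}

\begin{theorem}\label{th:constr}
Let $n\ge3$. For every $\rho\in(\rho_0,1)$ and $K\ge C/(1-\rho)$, there is a $K$-Lipschitz policy, depending on $\lambda$, under which the network is stable with tail index at least $cK/(\rho-\rho_0)$.
\end{theorem}

Separation is not needed here. The policy uses the proportions of users as a clock. It drives them around a polygon with rounded corners, whose sides correspond to the rate vectors to be time shared. The ray of Lemma~\ref{lem:ray} is placed at the center and made strongly repelling. The rest of this section proves the theorem.

\subsection{Construction of the policy}

Write $s=\ell(x)$, $\theta=x/s$ and $u=\theta-\lambda^*\in\cH:=\ker\ell$. By Lemma~\ref{lem:geom}(c), $u$ ranges over a compact convex set $\Sigma$, which is a bi-Lipschitz image of the simplex. If the rate vector $r$ is used, the derivatives of $s$ and $u$ along the drift $\lambda-r$ are $q$ and $w/s$, where
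\begin{equation}\label{proj}
q=\rho-\ell(r),\qquad w=-\rho u-(r-\ell(r)\theta).
\end{equation}
Note that $w$ is affine in $r$, and is unchanged when a multiple of $\theta$ is added to $r$. We first design the field $w$, and then find rates that produce it.

\subsubsection{The cycle}
By Carath\'eodory's theorem, $\lambda^*=\sum_{j=1}^m\alpha_jr^j$ with affinely independent $r^j\in\cC$ and positive weights of sum one. Here $m\ge2$. The vectors $v^j=\lambda^*-r^j\in\cH$ satisfy only one linear relation up to scale, namely $\sum_j\alpha_jv^j=0$.

Since $\dim\cH\ge2$, we can choose linear coordinates $u=(y,z)\in\R^2\times\R^{n-3}$ in which the vectors $\alpha_jv^j_y$ are the consecutive counterclockwise sides of a regular $m$-gon $D_1$ inscribed in the unit circle. For $m=2$, $D_1$ is a diameter traversed in both directions. Norms on $\cH$ refer to these coordinates. Since $\sum_j\alpha_jv_z^j=0$, there is a Lipschitz map $\zeta_1:D_1\to\R^{n-3}$ that is affine on each side and increases by $\alpha_jv^j_z$ along side $j$.

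There are three parameters, to be fixed in this order: a small constant $\eta$, a width $\delta\le c\eta$ with $c$ small, and a gain $a\ge1$. Let $D=\eta D_1$, let $\Pi$ be the nearest point map onto $D$, and put
\[
d(y)=\|y-\Pi y\|,\qquad \nu(y)=(y-\Pi y)/d(y)\quad(y\notin D).
\]
Convolve $y\mapsto\eta\zeta_1(\Pi y/\eta)$ with a smooth radial probability kernel of radius $\delta/4$, and subtract the value at $0$. The resulting map $\zeta$ satisfies
\[
\zeta(0)=0,\quad\|\zeta\|\le C\eta,\quad\|\zeta'\|\le C,\quad\|\zeta''\|\le C/\delta.
\]
The cycle is the closed curve
\[
\Gamma=\{(y,z):d(y)=\delta,\ z=\zeta(y)\}.
\]
Its projection on the $y$-plane consists of $m$ translated sides of $D$, joined by arcs of total length $2\pi\delta$. Remove a length $\delta$ from both ends of the $j$th translated side, and let $E_j$ be the part of $\Gamma$ above what remains. Define
\[
\chi_j(u)=(1-4\dist(u,E_j)/\delta)^+,\qquad\chi=\sum_{j=1}^m\chi_j.
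\]
The projection of the support of $\chi_j$, enlarged by $\delta/4$, lies in the open half-strip erected outward on side $j$. So these supports are disjoint. On that half-strip both $d$ and $\zeta_1(\Pi y/\eta)$ are affine. It follows that, on the support of $\chi_j$,
\begin{equation}\label{tangent}
\nabla d\cdot v^j_y=0,\qquad \zeta'v^j_y=v^j_z.
\end{equation}

\subsubsection{The field}
Let $J$ be the rotation by $\pi/2$, and let $\mathrm{sat}$ be truncation to $[-1,1]$. Define
\begin{align*}
f(y)={}&\eta\,(1-2|d/\delta-1|)^+J\nu\\
&+\eta\,\mathrm{sat}(2-2d/\delta)\,\frac{y}{\max\{\|y\|,\eta/a\}},\\
w^0(u)={}&\big(f(y),\ \zeta'(y)f(y)-(z-\zeta(y))\big).
\end{align*}
The first term of $f$ is taken to be zero on $D$. We have $\|f\|\le2\eta$, and $w^0$ is $C(1/\delta+a)$-Lipschitz. Near the origin $f(y)=ay$, and for $\|y\|\ge2\eta$ we have $f(y)=-\eta y/\|y\|$.

Choose $C_1\ge1$ with $\|\zeta'f\|+\|\zeta\|\le C_1\eta$, and let
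\[
\cB=\{\|y\|\le2\eta,\ \|z\|\le2C_1\eta\}.
\]
The interior of $\cB$ contains $\Gamma$ and the support of $\chi$. Let $\chi_0:\cH\to[0,1]$ be $C/\eta$-Lipschitz, equal to $1$ on $\cB$ and to $0$ outside $2\cB$. The field we want is
\begin{equation}\label{field}
w=(1-\chi)\big[\chi_0w^0-(1-\chi_0)\rho u\big]+\rho\sum_{j=1}^m\chi_jv^j.
\end{equation}

\subsubsection{The rates}
Let $\tilde w=\chi_0(w^0+\rho u)$. It vanishes outside $2\cB$, and $\|\tilde w\|\le C\eta$. Take $\eta$ so small that $\theta=\lambda^*+u\ge\lambda^*/2$ on $3\cB$. For a suitable $C_2$, the vector
\[
b(u)=-\tilde w+C_2\|\tilde w\|\,\theta
\]
is then nonnegative. Now fix $\eta$ so small that $b(u)\in[0,b_0]^n$. This choice does not depend on $\rho$, $\delta$ or $a$.

By \eqref{proj}, the rate $b$ produces the bracket in \eqref{field}, and the rate $\rho r^j$ produces $\rho v^j$. Hence
\[
r(u)=(1-\chi)b+\rho\sum_{j=1}^m\chi_jr^j
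\]
produces $w$. At most one term of the sum is nonzero, so $r(u)\in\cR$ by Lemma~\ref{lem:geom}. The policy spends the remaining capacity in the direction $\theta$:
\begin{equation}\label{policy}
\phi=r+\tau\theta,\qquad\tau(u)=\max\{t\ge0:r+t\theta\in\cR\}.
\end{equation}
It still produces $w$. Outside $2\cB$ we have $r=0$, so there $\phi$ is queue proportional scheduling \cite{qps}. In particular $\phi_k=0$ when $x_k=0$.

We next bound the Lipschitz constant. Note that $\tau\le1$. For $u,u'\in3\cB$, Lemma~\ref{lem:geom}(a) and $\theta\ge\lambda^*/2$ give
\[
\tau(u')\ge\tau(u)-C\|r(u)-r(u')\|-C\|u-u'\|.
\]
For nearby $u,u'\in\Sigma\setminus2\cB$ and $t=C\|u-u'\|$, we have
\[
(1-t)\tau(u)\theta'\le(1-t)\tau(u)\theta+tb_0\one\in\cR,
\]
so $\tau(u')\ge\tau(u)-t$. Since $\Sigma$ is convex, these local bounds show that $\phi$ is $C_3(1/\delta+a)$-Lipschitz.

Finally, the growth rate $q(u)=\rho-\ell(\phi)$ is Lipschitz and satisfies
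\begin{equation}\label{growth}
|q|\le1,\quad q(0)=\rho-\rho_0,\quad q\le-c(1-\rho)\text{ on }E_j.
\end{equation}
Indeed, $r(0)=0$ gives $\phi=\rho_0\lambda^*$ at $u=0$. On $E_j$ we have $r=\rho r^j$ and $q=-\tau$, and $\tau\ge c(1-\rho)$ because $\rho r^j+(1-\rho)b_0\one\in\cR$.

\subsection{Stability analysis of the policy}

\begin{lemma}\label{lem:flow}
Every solution of $\dot u=w(u)$ converges to the rest point $0$ or to $\Gamma$, and $\Gamma$ is a periodic orbit. If $\delta=c_1(1-\rho)$ with $c_1$ small enough, the integral of $q$ over one period is negative.
\end{lemma}
\begin{proof}
By \eqref{field}, $\|y\|$ decreases at a rate bounded away from zero when $\|y\|\ge2\eta$, and so does $\|z\|$ when $\|z\|\ge2C_1\eta$. Thus every solution enters $\cB$ and stays there. In $\cB$, \eqref{tangent} gives
\[
\frac{d}{dt}(z-\zeta(y))=-(1-\chi)(z-\zeta(y))
\]
and, for $y\notin D$,
\[
\dot d=(1-\chi)\,\eta\,\mathrm{sat}(2-2d/\delta)\,\frac{\nu\cdot y}{\max\{\|y\|,\eta/a\}}.
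\]
Here $\nu\cdot y\ge d$ because $0\in D$, and $\chi<1$ off $\Gamma$.

If $y=0$, then $y$ stays zero and $z\to0$. If $y\neq0$ and $d\le\delta/2$, then $y$ moves radially outward. So any solution with $y\ne0$ eventually stays in $\cB\cap\{d\ge\delta/2\}$. On this compact set, $(d-\delta)^2+\|z-\zeta(y)\|^2$ has negative derivative off $\Gamma$. The solution therefore converges to $\Gamma$.

The curve $\Gamma$ is invariant. On it, $\dot y$ is a positive multiple of $J\nu$ with $c\le\|\dot y\|\le C$. One lap spends time at least $c$ in the sets $E_j$ and at most $C\delta$ elsewhere. By \eqref{growth}, the integral of $q$ is at most $C\delta-c(1-\rho)$.
\end{proof}

Fix this $\delta$, and let $a=K/(2C_3)$. If $K\ge C/(1-\rho)$ with $C$ large, then $\phi$ is $K$-Lipschitz and $a$ exceeds any prescribed constant. The next lemma is a standard converse Lyapunov argument.

\begin{lemma}\label{lem:corr}
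Let $k:\Sigma\to\R$ be Lipschitz, with $k(0)<0$ and with negative integral over one period of $\Gamma$. Then there is a smooth $F$ on $\cH$ such that $k+\nabla F\cdot w<0$ on $\Sigma$.
\end{lemma}
\begin{proof}
Extend $k$ to a Lipschitz function on $\cH$, and let $\Phi_t$ be the flow of $w$. Let $\mathcal{O}$ be a multiple of $\cB$ containing $\Sigma$ in its interior. It is compact and forward invariant. By Lemma~\ref{lem:flow}, every invariant probability measure on $\mathcal{O}$ is a mixture of the point mass at $0$ and the periodic measure on $\Gamma$. So $k$ has negative mean under each of them.

There is therefore $T$ with $\int_0^Tk(\Phi_tu)\,dt<0$ for all $u\in\mathcal{O}$. Otherwise, a weak limit of empirical measures of longer and longer orbits would be invariant and give $k$ a nonnegative mean. The function
\[
F_0(u)=\int_0^T(1-t/T)\,k(\Phi_tu)\,dt
\]
is Lipschitz. Almost everywhere on $\mathcal{O}$,
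\[
k+\nabla F_0\cdot w=\frac1T\int_0^Tk(\Phi_tu)\,dt,
\]
and the right side has a negative maximum. Since $k$ and $w$ are continuous and $\nabla F_0$ is bounded, a fine enough mollification of $F_0$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:constr}]
The vector $Y(x)=s\,y$ is a nonzero linear function of $x$. Hence
\[
\sigma(x)=\sum_i(\lambda_i+\phi_i(x))\|Y(e_i)\|^2
\]
lies between two positive constants $\sigma_-\le\sigma_+$ that do not depend on $\rho$ or $K$. Put
\[
\mu=\frac{4\sigma_+}{a},\qquad c_2=\frac{\sigma_-}{4\sigma_+},\qquad\kappa=\frac{c_2a}{4(\rho-\rho_0)}.
\]
Then $c_2a\le\sigma/\mu\le a/4$. We may assume $a\ge8/c_2$, so that $\kappa\ge2$. For a smooth $F$ chosen below, let
\[
Q=\|Y\|^2+\mu s,\qquad V=s^{\kappa+2}e^{F(u)}/Q,\qquad V(0)=0.
\]
The term $\mu s$ smooths $V$ within distance of order $\sqrt s$ of the ray, where the noise is as strong as the repulsion. In the rest of the proof, error terms refer to $s\to\infty$ with the policy fixed, and are uniform in $u$.

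A jump $\pm e_i$ changes $Q$ by
\[
\Delta=\pm(2Y\cdot Y(e_i)+\mu\ell(e_i))+\|Y(e_i)\|^2.
\]
Since $Q\ge\mu s$ and $\|Y\|\le\sqrt Q$, we have $\Delta/Q=O(s^{-1/2})$ and
\[
\frac{Q}{Q+\Delta}=1-\frac\Delta Q+\frac{4(Y\cdot Y(e_i))^2}{Q^2}+O(s^{-3/2}).
\]
The same jump multiplies $W=s^{\kappa+2}e^{F(u)}$ by $1\pm\partial_i\log W+O(s^{-2})$, and $\partial_i\log W=O(1/s)$. Also $Y(\lambda-\phi)=qy+w_y$. Summing over the jumps and using the Cauchy--Schwarz inequality gives
\begin{align*}
\frac{\cL V}{V}\le{}&\frac{(\kappa+2)q+\nabla F\cdot w}{s}+\frac{4\sigma\|Y\|^2}{Q^2}\\
&-\frac{2Y\cdot(qy+w_y)+\mu q+\sigma}{Q}+O(s^{-3/2}).
\end{align*}
Let $\xi=\|Y\|^2/Q\in[0,1)$, so that $\mu s/Q=1-\xi$. Let $\Lambda(u)=y\cdot w_y/\|y\|^2$, with $\xi\Lambda=0$ when $y=0$. The inequality becomes
\begin{gather}
s\,\cL V/V\le\kappa q+\nabla F\cdot w+\Psi+o(1),\label{drift}\\
\Psi=(1-\xi)\big(q-\sigma/\mu+4\xi\sigma/\mu\big)-2\xi\Lambda.\nonumber
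\end{gather}
We bound $\Psi$, which does not involve $F$, in three ways.
\begin{itemize}
\item The field $w_y$ is Lipschitz and vanishes on $\{y=0\}$. So $\Lambda$ and $\Psi$ are bounded.
\item Near $u=0$ we have $w_y=ay$. Hence
\[
\Psi\le1-c_2a(1-\xi)+a\xi-2a\xi\le-c_2a/2.
\]
\item Near $\Gamma$, $\|y\|$ is bounded below. So $\xi\to1$ and $\Psi=-2\Lambda(u)+o(1)$, with $\Lambda$ Lipschitz there.
\end{itemize}
A partition of unity combines these into a Lipschitz function $\bar\Psi(u)$ with $\Psi\le\bar\Psi+o(1)$, $\bar\Psi(0)=-c_2a/2$, and $\bar\Psi=-2\Lambda$ on $\Gamma$.

Let $k=\kappa q+\bar\Psi$. By \eqref{growth}, $k(0)=-c_2a/4$. Along the flow, $\Lambda$ is the derivative of $\log\|y\|$, so it integrates to zero over a period of $\Gamma$. By Lemma~\ref{lem:flow}, the integral of $k$ over a period is negative.

Take $F$ from Lemma~\ref{lem:corr}. Since $Q=O(s^2)$, \eqref{drift} gives $\cL V\le-\epsilon's^{\kappa-1}$ outside a finite set, for some $\epsilon'>0$. By the Foster criterion, the network is stable and $\E_\pi|X|^{\kappa-1}<\infty$. Finally, $\kappa-1\ge\kappa/2\ge cK/(\rho-\rho_0)$.
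\end{proof}

\section{Numerical Example}\label{sec:ex}

Consider $n=2$ hexagonal cells with a common border, or $n=3$ cells with a common corner. Each cell has budget $P$ and one location, placed at a point shared by all the cells. The locations use the same pilot. All path gains then equal some $g$, and \eqref{sinr} reads
\[
\gamma_k=\frac{Gp_k}{1+g\sum_ip_i+G\sum_{i\ne k}p_i},\qquad G=\frac{(M-1)E_pg^2}{1+nE_pg}.
\]
Here $M$ is the number of antennas, and $E_p$ is the pilot length times the pilot SNR. A location served alone gets the rate $\bar R=\log(1+GP/(1+gP))$. Assume $\bar R>n\log2$.

Let $S\ge\bar R$ be the largest sum rate. By symmetry, $\lambda^*=(S/n)\one$ is a boundary point of $\conv\cR$, with $\ell(r)=\sum_kr_k/S$. Since $\gamma_i\gamma_k<1$ for $i\ne k$, at most one rate can reach $\log2$. Hence $\lambda^*\notin\cR$, and the sets $\cC_k=\{r\in\cC:r_k\ge S/n\}$ partition $\cC$. On $\cC_k$ the other rates are below $\log2<S/n$, so $\lambda^*$ is separated.

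The location with the least power has SINR below $1/(n-1)$. Therefore
\[
\rho_0\le\frac{n\log(n/(n-1))}{\bar R},
\]
which is $O(1/\log M)$ as $M$ grows. For $M=100$, $\bar R$ tends to $\log(1+99/n)$ as the pilot and data SNRs grow. At high SNR this gives $\rho_0<0.36$ in both networks.

With two cells, the policy of \cite{source} is thus transient at all loads between $36\%$ and $100\%$ of what MaxWeight supports, and so is every other continuous policy. With three cells, each of these loads can be stabilized by a continuous policy. The least Lipschitz constant that does so is $\Theta(1/(1-\rho))$. For $K\ge C/(1-\rho)$, the best tail index is $\Theta(K/(\rho-\rho_0))$.

\section{Conclusion}\label{sec:concl}

Among continuous policies, the convex power control of \cite{source} already has the largest region of exponential tails, up to its boundary. With three or more locations one can go further, at the cost of power-law tails. We found the order of the best tail index and, in separated directions, the order of the Lipschitz constant needed for stability. Our matching policy is tuned to the arrival rates. We do not know whether a single policy can attain the same orders in all directions at once, or whether the separation condition can be dropped for the rates \eqref{sinr}.

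\appendix

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
Let $I_k(p)$ be the denominator in \eqref{sinr}. It is affine and increasing, and $1\le I_k\le\bar I$ on the feasible set for some $\bar I$.

(a) Given target SINRs $\gamma'\le\gamma(p)$, the map $p'\mapsto(\gamma'_kI_k(p')/G_{k,l_k})_k$ sends the box $[0,p]$ to itself. A fixed point has SINRs $\gamma'$.

(b) Let $r=R(p)$ and fix a feasible $p^0>0$. Put $t'=t/(1+\bar I)$ and $p'=(1-t')p+t'p^0$. Then $I_k(p')\le(1+t'\bar I)I_k(p)$, so
\begin{align*}
\gamma_k(p')&\ge\frac{1-t'}{1+t'\bar I}\,\gamma_k(p)+\frac{t'G_{k,l_k}p^0_k}{\bar I}\\
&\ge(1-t)\gamma_k(p)+t\gamma_0
\end{align*}
for a constant $\gamma_0>0$. Concavity of the logarithm and (a) give the claim with $b_0=\log(1+\gamma_0)$.

(c) Let $\ell$ be a supporting form. By (a), $\lambda^*-\lambda_k^*e_k\in\conv\cR$, so $\ell(e_k)\ge0$ for all $k$ and $\ell(\lambda^*)>0$. Suppose $\ell(e_k)=0$. Since $\lambda^*_k>0$, some maximizer of $\ell$ over $\cR$ has $p_k>0$. Setting $p_k=0$ strictly increases every other positive rate, and hence increases $\ell$. This is a contradiction.
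\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:source}]
Let $u(x,p)$ be the objective. A maximizer has $p_k>0$ exactly when $x_k>0$. In the logarithms of these powers the constraints are convex and $u$ is strictly concave \cite{source}. So the maximizer is unique, and it is scale invariant.

Let $x^j\to x\ne0$, and suppose that the corresponding maximizers $p^j$ converge to $p$. The SINRs are bounded, so $u$ is upper semicontinuous. For every feasible $p'>0$,
\[
u(x,p)\ge\limsup_ju(x^j,p^j)\ge\lim_ju(x^j,p')=u(x,p').
\]
Letting $p'$ tend to the maximizer for $x$ shows that $p$ is that maximizer. By compactness, the policy is continuous.

Now let $\lambda'=\lambda+\epsilon\one\in\cR$ with $\epsilon>0$, and put $a_k=1/(1-e^{-\lambda'_k})$. As in \cite{source}, optimality and the concavity of $r\mapsto\log(e^r-1)$ give
\[
\sum_ka_kx_k(\lambda'_k-\phi_k(x))\le0.
\]
MaxWeight, which maximizes $x\cdot r$ over $\cR$, satisfies this inequality with $a_k=1$ for every $\lambda'\in\conv\cR$. In both cases $W=(\sum_ka_kx_k^2)^{1/2}$ has bounded increments, and $\cL W$ is below a negative constant outside a finite set. For small $\alpha,\epsilon'>0$ we get $\cL e^{\alpha W}\le-\epsilon'e^{\alpha W}$ there, and the Foster criterion applies.
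\end{proof}

\begin{thebibliography}{99}
\bibitem{marzetta} T. L. Marzetta, ``Noncooperative cellular wireless with unlimited numbers of base station antennas,'' \emph{IEEE Trans. Wireless Commun.}, vol. 9, no. 11, 2010.
\bibitem{chen} Z. Chen, E. Bj\"ornson and E. G. Larsson, ``When is the achievable rate region convex in two-user massive MIMO systems?'' arXiv:1806.07178, 2018.
\bibitem{cavalcante} R. L. G. Cavalcante, T. Piotrowski and S. Sta\'nczak, ``Cellular, cell-less, and everything in between: a unified framework for utility region analysis in wireless networks,'' arXiv:2507.23707, 2025.
\bibitem{te} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol. 37, no. 12, 1992.
\bibitem{neely} M. J. Neely, E. Modiano and C. E. Rohrs, ``Dynamic power allocation and routing for time-varying wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 23, no. 1, 2005.
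\bibitem{source} M. Assaad, S. E. Hajri, T. Bonald and A. Ephremides, ``Power control in massive MIMO with dynamic user population,'' arXiv:1704.00521, 2017.
\bibitem{bp} T. Bonald and A. Prouti\`ere, ``Flow-level stability of utility-based allocations for non-convex rate regions,'' in \emph{Proc. CISS}, 2006, pp. 327--332.
\bibitem{liu} J. Liu, A. Prouti\`ere, Y. Yi, M. Chiang and H. V. Poor, ``Stability, fairness, and performance: a flow-level study on nonconvex and time-varying rate regions,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 8, 2009.
\bibitem{js} M. Jonckheere and S. Shneer, ``Stability of multi-dimensional birth-and-death processes with state-dependent 0-homogeneous jumps,'' \emph{Adv. Appl. Probab.}, vol. 46, 2014; arXiv:0910.5851.
\bibitem{gm} D. Gamarnik and S. Meyn, ``On exponential ergodicity of multiclass queueing networks,'' \emph{Queueing Syst.}, vol. 65, 2010; arXiv:math/0612544.
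\bibitem{brockett} R. W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}, Birkh\"auser, 1983.
\bibitem{bramson} M. Bramson, ``A stable queueing network with unstable fluid model,'' \emph{Ann. Appl. Probab.}, vol. 9, no. 3, 1999.
\bibitem{akm} A. Athreya, T. Kolba and J. C. Mattingly, ``Propagating Lyapunov functions to prove noise-induced stabilization,'' \emph{Electron. J. Probab.}, vol. 17, 2012.
\bibitem{hm} D. P. Herzog and J. C. Mattingly, ``Noise-induced stabilization of planar flows I, II,'' \emph{Electron. J. Probab.}, vol. 20, 2015.
\bibitem{mt} S. P. Meyn and R. L. Tweedie, ``Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes,'' \emph{Adv. Appl. Probab.}, vol. 25, 1993.
\bibitem{qps} K. Seong, R. Narasimhan and J. M. Cioffi, ``Queue proportional scheduling via geometric programming in fading broadcast channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 24, no. 8, 2006.
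\end{thebibliography}

\end{document}
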